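\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\Omega}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\Wa}{\mathcal W_1}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[The transports selected by the $\infty$-eigenvalue problem]
{The $\infty$-eigenvalue problem and\\ the optimal transports it selects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf ABSTRACT.}
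As $p\to\infty$, the flux of the first eigenfunction of the $p$-Laplacian converges along
subsequences to an optimal transport onto the boundary. We show that on every bounded domain
this transport is a martingale. If the inscribed ball is unique, and touches the boundary in a
set which has positive area in every open hemisphere, then the whole family of fluxes converges,
and its limit solves a problem of moment measures. On the other hand, every compact subset of the
sphere of area zero which meets all open hemispheres is the contact set of a smooth, uniformly
convex domain on which \emph{every} optimal martingale transport from the centre is a limit.
We determine exactly which boundary measures arise from domains with a unique inscribed ball.

\smallskip
\noindent{\bf AMS (MOS) Subject Classification.} 35P30, 35J92, 49Q22, 52A40.\par}

\section{INTRODUCTION}

Let $\om\subset\R^N$, $N\ge2$, be a bounded domain, that is, a bounded connected open set. No
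regularity of $\partial\om$ is required. We denote by $\lambda_p$ the first Dirichlet eigenvalue
of the $p$-Laplacian and by $u_p$ the positive solution of
\[
-\dive(|\nabla u_p|^{p-2}\nabla u_p)=\lambda_pu_p^{p-1}\ \text{ in }\om,\qquad
u_p\in W^{1,p}_0(\om),\qquad \|u_p\|_p=1 .
\]
An \emph{inscribed ball} is an open ball of largest radius contained in $\om$. After a dilation we
assume throughout that this radius is $1$.

The limit $p\to\infty$ was studied by Juutinen, Lindqvist and Manfredi \cite{JLM}, who showed that
$\lambda_p^{1/p}\to1$ and found the equation satisfied by the limits of $u_p$. For a fixed right
hand side, the flux of the $p$-Laplace equation is known to lead to optimal transportation
\cite{BDM,EG,BBD}. Champion, De Pascale and Jimenez \cite{CDJ} carried this over to the first
eigenfunction, by means of the measures
\begin{equation}\label{measures}
f_p=u_p^{p-1}dx,\qquad
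\sigma_p=\frac{|\nabla u_p|^{p-2}\nabla u_p}{\lambda_p}\,dx,\qquad
\mu_p=\frac{|\nabla u_p|^{p-2}}{\lambda_p}\,dx .
\end{equation}
For regular $\om$ they proved that, along a subsequence, $f_p$ tends to a probability $f_\infty$
carried by the centres of the inscribed balls, $\sigma_p$ tends to an optimal flow $\sigma_\infty$
between $f_\infty$ and the boundary, and $\mu_p$ tends to the corresponding transport density
\cite[Proposition 3.6, Theorems 4.2 and 5.1]{CDJ}. Bungert and Korolev \cite{BK} later obtained
the optimality conditions and the duality directly for $p=\infty$.

These results leave the flow largely undetermined. Suppose that the unit ball is the only inscribed
ball, and let $K$ be the set where it touches $\partial\om$. Then $f_\infty=\delta_0$, and sending
$\delta_0$ along the radii to \emph{any} probability on $K$ is optimal. Our purpose is to find
which of these probabilities can be the boundary measure
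$b_\infty=f_\infty+\dive\sigma_\infty$ (called $\lambda_\infty$ in \cite{CDJ}), and whether the
passage to a subsequence is needed.

We first find an additional constraint. In every bounded domain the limit transport is a
martingale: the mass which leaves a point $x$ has barycentre $x$ on arrival. In the situation above,
this says that $b_\infty$ has barycentre $0$. Our main example shows that, when $K$ has area zero
and meets every open hemisphere, nothing more can be deduced from $K$. For each such compact set we
construct one $C^\infty$ uniformly convex domain, as close to the ball as we wish, on which every
probability on $K$ with barycentre $0$ is obtained along some sequence of exponents. In particular
$\sigma_p$ and $\mu_p$ may fail to converge although $f_p$ converges.

If instead $K$ has positive area in every open hemisphere, there is no freedom at all. The whole
family converges and the limit depends only on $K$. It is given by
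\begin{equation}\label{cell}
b_\infty=(\nabla\psi)_\sharp\big(e^{-\psi}dz\big)=\frac1{Z(K)}\,e^{\psi^*(\theta)}\,1_K\,d\theta ,
\end{equation}
where the convex function $\psi$ is the unique solution of a minimum problem with value $Z(K)$,
and $\psi^*$ is its Legendre transform. In all the remaining cases we prove that the
\emph{support} of $b_\infty$ has area zero, even if $K$ has positive area. This gives a complete
list for domains with one inscribed ball: the possible boundary measures are the probabilities with
barycentre $0$ whose support has area zero, and the measures \eqref{cell}. Along the way we
compute $\lim\lambda_p/p^N$ for every bounded domain.

Some of the ingredients have a history. For a smooth domain with one inscribed ball, the condition
on the barycentre is a limit form of the classical identity
$\int_{\partial\om}|\nabla u_p|^pn=0$. For $p=2$ this is the compatibility condition in Jerison's
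Minkowski problem for the first eigenvalue \cite{J}. The first equality in \eqref{cell} says that
$b_\infty$ is the \emph{moment measure} of $\psi$ in the sense of Cordero-Erausquin and Klartag
\cite{CK}, and we borrow their variational method and their use of Pr\'ekopa's inequality.
Hynd, Smart and Yu \cite{HSY} showed that the limit equation of \cite{JLM} may have non-proportional
positive solutions on a dumbbell. That is a statement on the limit problem, while ours concerns
actual limits as $p\to\infty$. We do not study the convergence of the functions $u_p$ themselves.

In \S2 we collect some estimates and solve the minimum problem behind \eqref{cell}. The martingale
property and the appearance of moment measures are proved in \S3. In \S4 we show how the area of
the contact sets governs the limit. The example and the list of all limits are in \S5.

\section{NOTATION AND PRELIMINARY RESULTS}

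\subsection*{Centres and contact sets}
We write $B$ for the open unit ball and $S=\partial B$. The measure $d\theta=d\mathcal H^{N-1}$
on $S$ is called \emph{area}. With $d_\om(x)=\operatorname{dist}(x,\R^N\setminus\om)$, the set of
\emph{centres} and the \emph{contact set} of a centre $x$ are
\[
\cR=\{d_\om=1\},\qquad K_x=\{\theta\in S:\ x+\theta\in\partial\om\}.
\]
For a continuous $h\ge0$ on $S$ we put $D_h=\{r\theta:\ \theta\in S,\ 0\le r<1+h(\theta)\}$.

\begin{definition}
A finite positive measure $\kappa$ on $S$ is \emph{centred} if $\int\theta\,d\kappa=0$, and
\emph{spanning} if it gives positive mass to every open hemisphere. A compact set $K\subset S$ is
\emph{thick} if $1_Kd\theta$ is spanning.
\end{definition}

If $\kappa$ is spanning, then $e\mapsto\int(e\cdot\theta)^+d\kappa$ has a positive minimum on $S$.
Hence there is $c>0$ such that
\begin{equation}\label{span}
\kappa(\{\theta:\ e\cdot\theta>c\})>c\qquad\text{for all }e\in S,
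\end{equation}
and one $c$ serves for a weak* neighbourhood of $\kappa$. A centred measure which is not spanning
is carried by a hyperplane. If $K_x$ meets every open hemisphere, then $x$ is isolated in $\cR$,
because $d_\om(x+y)\le\min_{\theta\in K_x}|\theta-y|\le1-c|y|+|y|^2/2$ for some $c>0$.

\subsection*{The first eigenfunction}
We always take $p\ge2N$ and extend $u_p$ by zero. This function is unique \cite{L}, continuous on
$\R^N$, positive in $\om$, and of class $C^1$ in $\om$ \cite{DiB}. Besides \eqref{measures} we use
\[
m_p=\lambda_p^{-1}|\nabla u_p|^pdx,\qquad b_p=f_p+\dive\sigma_p\quad\text{in }\mathcal D'(\R^N).
\]
The first is a probability. The second is a positive measure on $\partial\om$: for smooth
$\zeta\ge0$, testing the equation with $\zeta\min\{u_p/t,1\}$ and letting $t\downarrow0$ gives
$\int\nabla\zeta\cdot d\sigma_p\le\int\zeta\,df_p$. It has the same mass as $f_p$.
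A \emph{limit} is a weak* limit $(f_\infty,\sigma_\infty,\mu_\infty,b_\infty)$ of
$(f_p,\sigma_p,\mu_p,b_p)$ along a sequence $p\to\infty$. We do not relabel sequences, and we set
\[
\eps=p^{-3/4},\qquad \delta=p^{-1/3},\qquad \alpha=\frac{p-N}{p-1}.
\]
Note that $\alpha^p\to e^{1-N}$.

\begin{lemma}\label{basic}
There is $C$, depending only on $N$ and on a bound for the diameter of $\om$, such that for $p\ge C$
we have $C^{-1}p^{-N}\le\lambda_p\le Cp^N$ and
\begin{gather}
|u_p(x)-u_p(y)|\le(1+\eps)|x-y|+p^{-3}\qquad(x,y\in\R^N),\label{lip}\\
f_p(\{u_p<1-\eps\})+\mu_p(\{|\nabla u_p|<1-\eps\})\le p^{-7}.\label{small}
\end{gather}
In particular $u_p\le(1+\eps)d_\om+p^{-3}\le1+2\eps$, and $f_p-u_p^pdx\to0$ in total variation.
\end{lemma}

\begin{proof}
The test function $(1-|x-x_0|)^+$ with $x_0\in\cR$ gives $\lambda_p\le Cp^N$. Let $\tau>0$ and
$q=(\lambda_p/(|B|\tau^N))^{1/p}$. By H\"older's inequality, the average of $u_p$ on $B(x,\tau)$ is
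a $q$-Lipschitz function of $x$. By Morrey's inequality in $W^{1,2N}(B(x,\tau))$, it differs from
$u_p(x)$ by at most $C_N\tau q$. Thus
\[
|u_p(x)-u_p(y)|\le q\,(|x-y|+2C_N\tau).
\]
The choice $\tau=p^{-4}$ gives \eqref{lip}. Next take $\tau=1/p$, a maximum point $x$ of $u_p$, and
$y\in\partial\om$ with $|x-y|\le1$. As $u_p(x)^p\ge1/|\om|$, we get the lower bound on $\lambda_p$.
Finally \eqref{small} holds because $(1-\eps)^p$ decays faster than any power of $p$.
\end{proof}

The next estimate holds for $x\in\om$ and $\rho\in C^1(S)$ such that $|x|+\|\rho-1\|_{C^1}$ is below
a constant depending on $N$. Then $\theta\mapsto(\rho(\theta)\theta-x)/|\rho(\theta)\theta-x|$ is a
diffeomorphism of $S$. Its Jacobian $J$ is at least $1/2$, and tends uniformly to $1$ as
$|x|+\|\rho-1\|_{C^1}\to0$.

\begin{lemma}\label{cone}
Let $E\subset S$ be compact, with $\rho(\theta)\theta\notin\om$ for $\theta\in E$, and let $\Gamma$
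be the union of the segments $[x,\rho(\theta)\theta]$, $\theta\in E$. Then
\[
\lambda_p\,m_p(\Gamma)\ge\alpha^{p-1}u_p(x)^p\int_E|\rho(\theta)\theta-x|^{N-p}J(\theta)\,d\theta .
\]
\end{lemma}

\begin{proof}
On such a segment, of length $l$, H\"older's inequality gives
\[
u_p(x)^p\le\Big(\int_0^l|\nabla u_p|\,dr\Big)^p
\le\Big(\frac{l^\alpha}{\alpha}\Big)^{p-1}\int_0^l|\nabla u_p|^pr^{N-1}dr .
\]
Now integrate in polar coordinates around $x$.
\end{proof}

\subsection*{Flow lines}
We use the following theorem of Smirnov \cite[Theorem C]{Sm}; see also \cite[\S4.2]{San}. Curves
$\gamma:[0,L_\gamma]\to\R^N$ are parametrized by arc length.

\begin{theorem}
Let $F$ be a compactly supported finite vector measure with $\dive F=f-b$, where $f$ and $b$ are
mutually singular finite positive measures. There are a divergence free vector measure $F_0$ and a
finite positive measure $Q$ on curves, whose images under $\gamma\mapsto\gamma(0)$ and
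$\gamma\mapsto\gamma(L_\gamma)$ are $f$ and $b$, such that
\[
F=F_0+\int\gamma_\sharp(\gamma'\,ds)\,dQ,\qquad |F|=|F_0|+\int\gamma_\sharp(ds)\,dQ .
\]
\end{theorem}

We apply it to $F=-\sigma_p$ and call $Q_p$ the resulting measure. The two identities force
$F_0=kF$ with $0\le k\le1$, and $\gamma'=-\nabla u_p(\gamma)/|\nabla u_p(\gamma)|$ almost everywhere
on almost every curve. Testing $\dive F_0=0$ with $u_p$ gives $F_0=0$, so that
\begin{equation}\label{lines}
\sigma_p=-\int\gamma_\sharp(\gamma'\,ds)\,dQ_p,\qquad|\sigma_p|=\int\gamma_\sharp(ds)\,dQ_p .
\end{equation}
Almost every curve is in $\om$ for almost all times, and $u_p\circ\gamma$ is nonincreasing on each
interval where it is positive. Hence $\gamma([0,L_\gamma))\subset\om$ and
\begin{equation}\label{descent}
u_p(\gamma(s))-u_p(\gamma(t))=\int_s^t|\nabla u_p(\gamma)|\qquad(0\le s\le t\le L_\gamma).
\end{equation}
We discard the negligible set of curves for which these properties fail.

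\subsection*{A minimum problem on the sphere}
For functions $H$ on $S$ and $\psi$ on $\R^N$ let
\[
H^\circ(z)=\sup_{\theta\in S}\{z\cdot\theta-H(\theta)\},\qquad
\psi^*(\theta)=\sup_{z\in\R^N}\{z\cdot\theta-\psi(z)\}\quad(\theta\in S).
\]
For a finite positive measure $\kappa$ on $S$ we define
\begin{equation}\label{Z}
Z(\kappa)=\inf_{H\in C(S)}\frac{\int_Se^H\,d\kappa}{\int_{\R^N}e^{-H^\circ}dz}.
\end{equation}
Smooth $H$ give the same infimum, and adding a constant to $H$ does not change the quotient. Let
$\cF$ be the set of $1$-Lipschitz functions $\psi$ on $\R^N$ with $\int e^{-\psi}=1$. By Ascoli's
theorem and dominated convergence, for $c,C>0$ the set
\begin{equation}\label{compact}
\{\psi\in\cF:\ \psi(z)\ge c|z|-C\text{ for all }z\}
\end{equation}
is compact for locally uniform convergence.

\begin{proposition}\label{sphere}
If $\kappa$ is spanning, then $Z(\kappa)=\min_{\psi\in\cF}\int e^{\psi^*}d\kappa>0$. The minimizer
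$\psi_\kappa$ is unique and convex.
\end{proposition}

\begin{proof}
Let $\psi$ be continuous with $\psi^*\not\equiv+\infty$. Since $\psi^*$ is lower semicontinuous and
bounded below, there are continuous $H_k\uparrow\psi^*$. By compactness of $S$ we have
$H_k^\circ\downarrow(\psi^*)^\circ\le\psi$. Monotone convergence yields
\begin{equation}\label{ineq}
\int e^{\psi^*}d\kappa\ge Z(\kappa)\int e^{-(\psi^*)^\circ}\ge Z(\kappa)\int e^{-\psi}.
\end{equation}
Conversely, after adding a constant to $H$ we have $H^\circ\in\cF$ and $(H^\circ)^*\le H$. So the
infimum over $\cF$ is $Z(\kappa)$. By \eqref{span},
\begin{equation}\label{coercive}
\int e^{\psi^*}d\kappa\ge e^{-\psi(z)}\int e^{z\cdot\theta}d\kappa\ge c\,e^{c|z|-\psi(z)} .
\end{equation}
A minimizing sequence therefore stays in a set \eqref{compact}. If $\psi_k\to\psi$, then
$\psi^*\le\liminf\psi_k^*$, and Fatou's lemma gives a minimizer $\psi$. Hence $Z(\kappa)>0$.
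Equality in \eqref{ineq} shows that $\psi=(\psi^*)^\circ$, which is convex.

Let $\psi_0,\psi_1$ be minimizers, and let $\psi(z)$ be the infimum of
$\frac12(\psi_0(z_0)+\psi_1(z_1))$ over $z_0+z_1=2z$. This function is $1$-Lipschitz and
$\psi^*=\frac12(\psi_0^*+\psi_1^*)$. The Pr\'ekopa--Leindler inequality (see \cite{G}) states that
$\int e^{-\psi}\ge(\int e^{-\psi_0}\int e^{-\psi_1})^{1/2}=1$. By \eqref{ineq} there is equality in
the Cauchy--Schwarz inequality $\int e^{\psi^*}d\kappa\le Z(\kappa)$, so $\psi_0^*=\psi_1^*$
$\kappa$-a.e. The transform of $\min\{\psi_0,\psi_1\}$ is $\max\{\psi_0^*,\psi_1^*\}$. Thus
\eqref{ineq} gives $\int\max\{e^{-\psi_0},e^{-\psi_1}\}\le1$, and $\psi_0=\psi_1$.
\end{proof}

\begin{definition}\label{nuK}
For spanning $\kappa$ we denote by $\nu[\kappa]$ the probability
$Z(\kappa)^{-1}e^{\psi_\kappa^*}\kappa$. When $\kappa=1_Kd\theta$ we write $Z(K)$ and, if $K$ is
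thick, $\psi_K$ and $\nu[K]$.
\end{definition}

The measure $\nu[\kappa]$ has the same null sets as $\kappa$, and $\nu[t\kappa]=\nu[\kappa]$ for
$t>0$. If $K$ is not thick, then $Z(K)=0$. Indeed, there is $e\in S$ with $e\cdot\theta<0$ almost
everywhere on $K$, and we may take $H(\theta)=t\,e\cdot\theta$, $H^\circ(z)=|z-te|$, $t\to+\infty$.

\begin{proposition}\label{onto}
The map $\kappa\mapsto\nu[\kappa]$ is weak* continuous on spanning measures. Every centred spanning
probability $\nu$ equals $\nu[\kappa]$ for some $\kappa$ with the same null sets as $\nu$.
\end{proposition}

\begin{proof}
Let $\kappa_n\ws\kappa$. By \eqref{Z}, $\limsup Z(\kappa_n)\le Z(\kappa)$. By \eqref{coercive} we
may assume that $\psi_{\kappa_n}\to\psi\in\cF$ and $e^{\psi_{\kappa_n}^*}\kappa_n\ws\nu'$. For each
$R$, the minorants $\max_{|z|\le R}\{z\cdot\theta-\psi_{\kappa_n}(z)\}$ of $\psi_{\kappa_n}^*$ are
continuous and converge uniformly. Letting $n\to\infty$ and then $R\to\infty$ gives
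$\nu'\ge e^{\psi^*}\kappa$. As $\nu'(S)\le Z(\kappa)$, we get $\psi=\psi_\kappa$ and
$\nu'=Z(\kappa)\nu[\kappa]$. This proves the continuity.

For the second assertion we follow \cite{CK} and minimize $I(\psi)=\int\psi^*d\nu$ on $\cF$. This is
finite when $\psi(z)-|z|$ is constant. As $\nu$ is centred, $I$ is invariant under translations. So
we may suppose that $\psi$, which tends to $+\infty$ at infinity, is smallest at $0$. Then
\[
\psi^*(\theta)\ge\max\{-\psi(0),\,z\cdot\theta-\psi(z)\}\ge(z\cdot\theta)^+-\psi(z),
\]
whence $\psi(z)\ge c|z|-I(\psi)$. By \eqref{compact} and Fatou's lemma there is a minimizer $\psi$.
Put $\kappa=e^{-\psi^*}\nu$. For every $\chi\in\cF$, Jensen's inequality gives
\[
\int e^{\chi^*}d\kappa\ge e^{I(\chi)-I(\psi)}\ge1=\int e^{\psi^*}d\kappa .
\]
Hence $\psi=\psi_\kappa$ and $\nu[\kappa]=\nu$.
\end{proof}

\section{THE LINK WITH MARTINGALES AND MOMENT MEASURES}

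\subsection*{The martingale property}
The representation by rays in the next statement is a form of the optimality proved in \cite{CDJ}.
The new information is the last sentence.

\begin{theorem}\label{mart}
For every limit $(f_\infty,\sigma_\infty,\mu_\infty,b_\infty)$ there is a unique probability $\pi$
on $\{(x,\theta):x\in\cR,\ \theta\in K_x\}$ such that
\begin{equation}\label{rays}
\mu_\infty=\int\mathcal H^1|_{[x,x+\theta]}\,d\pi,\qquad
\sigma_\infty=-\int\theta\,\mathcal H^1|_{[x,x+\theta]}\,d\pi .
\end{equation}
The images of $\pi$ under $x$ and $x+\theta$ are $f_\infty$ and $b_\infty$, and $m_p\ws\mu_\infty$
along the same sequence. If we disintegrate $d\pi=d\nu_x(\theta)\,df_\infty(x)$, then $\nu_x$ is
centred for $f_\infty$-a.e.\ $x$.
\end{theorem}

Two lemmas are needed. The first says that most flow lines keep one direction at all scales down to
$p^{-2}$. We let $\theta_\gamma$ be the unit vector in the direction of
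$\gamma(L_\gamma)-\gamma(0)$.

\begin{lemma}\label{straight}
For large $p$ there is a set $G_p$ of curves with $\int_{G_p^c}(1+L_\gamma)\,dQ_p\le p^{-2}$ such
that every $\gamma\in G_p$ satisfies $u_p(\gamma(0))\ge1-\eps$, $|L_\gamma-1|\le5\eps$ and
\begin{equation}\label{dir}
\int_I\big(|\gamma'-\theta_\gamma|+|\nabla u_p(\gamma)+\theta_\gamma|\big)\,ds\le\delta\,(|I|+p^{-2})
\end{equation}
for all intervals $I\subset[0,L_\gamma]$. Moreover, if $x=\gamma(0)$ and $|y-x|\le1/4$, then
\begin{equation}\label{support}
u_p(y)\le u_p(x)-\theta_\gamma\cdot(y-x)+6|y-x|\,(\delta+|y-x|)^{1/2}+p^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_\gamma$ be the time spent by $\gamma$ in $\{|\nabla u_p|<1-\eps\}$. By \eqref{small} and
\eqref{lines}, $\int T_\gamma\,dQ_p\le p^{-7}$. Define $G_p$ by the conditions $T_\gamma\le p^{-3}$
and $u_p(\gamma(0))\ge1-\eps$. Then $Q_p(G_p^c)\le2p^{-4}$. Since $L_\gamma\le T_\gamma+2$ by
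\eqref{descent}, the first bound follows.

Let $\gamma\in G_p$. By \eqref{lip}, $L_\gamma\ge1/2$. If $I=[s,t]$ has length at least $p^{-2}$,
then $p^{-3}\le\eps|I|$, and \eqref{descent} and \eqref{lip} give
\[
(1-2\eps)|I|\le\int_I|\nabla u_p(\gamma)|\le(1+\eps)|\gamma(t)-\gamma(s)|+\eps|I|\le(1+2\eps)|I| .
\]
Taking $I=[0,L_\gamma]$ we find $|L_\gamma-1|\le5\eps$. As
$\int_I(1-|\nabla u_p(\gamma)|)^+\le2\eps|I|$, we also get
\begin{equation}\label{slope}
\int_I\big||\nabla u_p(\gamma)|-1\big|\le6\eps|I| .
\end{equation}
Furthermore, the mean $a_I$ of $\gamma'$ on $I$ satisfies $|a_I|\ge1-4\eps$, so that
\[
\frac1{|I|}\int_I|\gamma'-a_I|^2=1-|a_I|^2\le8\eps .
\]
It follows that $|a_I-a_{I'}|\le4\sqrt\eps$ if $I\subset I'$ and $|I'|\le2|I|$. We can pass from $I$
to $[0,L_\gamma]$ in $O(\log p)$ such steps. Hence
$\int_I|\gamma'-\theta_\gamma|\le C\sqrt\eps\,(\log p)|I|$. Now $\sqrt\eps\log p=o(\delta)$ and
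$\nabla u_p(\gamma)=-|\nabla u_p(\gamma)|\gamma'$, so \eqref{slope} gives \eqref{dir} with right hand
side $\delta|I|$. A shorter interval is contained in one of length $p^{-2}$, and \eqref{dir} follows.

Let $0<|y-x|\le t\le1/2$. By \eqref{dir} and \eqref{descent}, both
$|\gamma(t)-x-t\theta_\gamma|$ and $|u_p(\gamma(t))-u_p(x)+t|$ are at most $\delta(t+p^{-2})$. Also
\[
|y-x-t\theta_\gamma|\le t-\theta_\gamma\cdot(y-x)+\frac{|y-x|^2}{2t}.
\]
Applying \eqref{lip} to $y$ and $\gamma(t)$ we obtain
\[
u_p(y)\le u_p(x)-\theta_\gamma\cdot(y-x)+\frac{|y-x|^2}{2t}+5\delta t+p^{-2}.
\]
The choice $t=|y-x|(\delta+|y-x|)^{-1/2}$ gives \eqref{support}.
\end{proof}

Let $\pi_p$ be the image of $Q_p|_{G_p}$ under $\gamma\mapsto(\gamma(0),\theta_\gamma)$. Its first
marginal differs from $f_p$ by at most $p^{-2}$ in total variation. By continuity, $u_p(x)\ge1-\eps$
and \eqref{support} hold for all $(x,\theta)\in\spt\pi_p$. The second lemma is a martingale identity
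valid at all scales larger than $1/p$.

\begin{lemma}\label{balance}
Let $x_p\in\R^N$ and $r_p\le1$ with $pr_p\to\infty$. If $X_p\in C_c^\infty(\om;\R^N)$ satisfies
$|DX_p(x)|\le C/(r_p+|x-x_p|)$, then $\int\theta\cdot X_p(x)\,d\pi_p\to0$.
\end{lemma}

\begin{proof}
The Rayleigh quotient of $u_p\circ(\mathrm{id}+tX_p)^{-1}$ is smallest at $t=0$. Differentiating,
\[
\int\nabla u_p\cdot DX_p\,d\sigma_p=\frac1p\int\dive X_p\,(dm_p-u_p^pdx)=O\Big(\frac1{pr_p}\Big).
\]
By \eqref{lines}, the left hand side is $-\iint\nabla u_p(\gamma)\cdot(X_p\circ\gamma)'\,ds\,dQ_p$.
The curves outside $G_p$ contribute $O(p^{-2}/r_p)$, by \eqref{descent}. For $\gamma\in G_p$, let
$s_0$ minimize $|\gamma(s)-x_p|$. By \eqref{dir},
\[
|\gamma(s)-x_p|\ge\tfrac12|\gamma(s)-\gamma(s_0)|\ge\tfrac14(|s-s_0|-p^{-2}),
\]
so $|DX_p(\gamma(s))|\le C/(r_p+|s-s_0|)$. We cut $[0,L_\gamma]$ at the points $s_0+kr_p$,
$k\in\mathbb Z$, and use \eqref{dir} on each piece. This shows that replacing $-\nabla u_p(\gamma)$
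by $\theta_\gamma$ changes the inner integral by $O(\delta\log p)$. After this replacement the inner
integral equals $-\theta_\gamma\cdot X_p(\gamma(0))$, since $X_p$ vanishes on $\partial\om$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mart}]
Along a subsequence, $\pi_p$ converges to a probability $\pi$. For $\gamma\in G_p$ we have
$d_\om(\gamma(0))\to1$ and $|\gamma(L_\gamma)-\gamma(0)-\theta_\gamma|\to0$, uniformly. So $\pi$ is
carried by the stated set and has the stated images. By \eqref{slope}, \eqref{descent} and the bound
on $G_p^c$,
\[
\int\big||\nabla u_p|-1\big|\,d|\sigma_p|\to0 .
\]
With \eqref{small}, this shows that $m_p-|\sigma_p|$ and $\mu_p-|\sigma_p|$ tend to $0$ in total
variation. Passing to the limit in \eqref{lines} with the help of \eqref{dir}, we obtain
\eqref{rays} and $m_p\ws\mu_\infty$.

A point $x+t\theta$ with $x\in\cR$, $\theta\in K_x$ and $0<t<1$ has distance $1-t$ from
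$\partial\om$, and $x+\theta$ is its only nearest boundary point. It therefore determines
$(x,\theta)$. Thus different rays meet only at their endpoints, and $\mu_\infty$ determines $\pi$.
Finally, Lemma \ref{balance} with $r_p=1$ and a fixed field gives $\int\theta\cdot X(x)\,d\pi=0$ for
all $X\in C_c^\infty(\om;\R^N)$. This is the last assertion.
\end{proof}

\begin{remark}\label{one}
If $\cR=\{0\}$, then $f_\infty=\delta_0$, and $b_\infty=\nu_0$ determines the whole limit. If
moreover $K_0$ is affinely independent, it carries at most one centred probability, so $\sigma_p$,
$\mu_p$ and $b_p$ converge as $p\to\infty$.
\end{remark}

\subsection*{The blow-up at a centre}
Fix a limit, with $\pi_p\ws\pi$, and a centre, which we take to be $0$. Assume that
\begin{equation}\label{atom}
a:=f_\infty(\{0\})>0\qquad\text{and}\qquad\nu_0\text{ is spanning}.
\end{equation}
Then $0$ is the only centre in $\overline B(0,2r_0)$ for some $r_0<1/2$. Let $x_p$ maximize $u_p$ on
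$\overline B(0,r_0)$, let $M_p=u_p(x_p)$, and let $\pi_p'$ be the restriction of $\pi_p$ to
$\{|x|\le2r_0\}$. By Lemma \ref{basic}, $x\to0$ uniformly on $\spt\pi_p'$. Moreover $x_p\to0$,
$M_p\to1$ and $\pi_p'\ws a\,\delta_0\otimes\nu_0$.

\begin{theorem}\label{blow}
Under \eqref{atom}, the images of $\pi_p'$ under $(x,\theta)\mapsto p(x-x_p)$ are tight. Along a
subsequence,
\[
p^{-N}u_p(x_p+z/p)^p\to a\,e^{-\psi(z)}\quad\text{locally uniformly},
\]
where $\psi\in\cF$ is convex and $\nu_0=(\nabla\psi)_\sharp(e^{-\psi}dz)$.
\end{theorem}

\begin{proof}
For the tightness it is enough to prove that, along any subsequence,
\begin{equation}\label{conc}
\pi_p'(\{|x-x_p|>r_p\})\to0\qquad\text{whenever }r_p\le1\text{ and }pr_p\to\infty .
\end{equation}
Let $w(x)=(r_p^2+|x-x_p|^2)^{1/2}$. We apply Lemma \ref{balance} to $(x-x_p)/w(x)$, multiplied by a
cut-off function which equals $1$ on $B(0,r_0)$ and is supported in $B(0,2r_0)$. This gives
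\[
\int\frac{\theta\cdot(x-x_p)}{w(x)}\,d\pi_p'\to0 .
\]
On the other hand, \eqref{support} with $y=x_p$ shows that, uniformly on $\spt\pi_p'$,
\[
0\le M_p-u_p(x)\le\theta\cdot(x-x_p)+o(1)\,w(x).
\]
Hence $\theta\cdot(x-x_p)/w$ and $(M_p-u_p)/w$ tend to $0$ in $L^1(\pi_p')$. So there are
$\eta_p\to0$ and sets $E_p\subset\spt\pi_p'$ with $\pi_p'(E_p^c)\to0$ on which
\[
|\theta\cdot(x-x_p)|+M_p-u_p(x)\le\eta_p\,w(x).
\]
Let $s_p$ be the supremum of $|x-x_p|$ on $E_p$, and suppose that $s_p>r_p$ along a subsequence.
Choose $(x',\theta')\in E_p$ with $|x'-x_p|\ge s_p/2$. The second marginal of $\pi_p'|_{E_p}$ tends
to $a\nu_0$. By \eqref{span}, there is $(x,\theta)\in E_p$ with $\theta\cdot(x'-x_p)\ge cs_p/2$. Then
\eqref{support} with $y=x'$ gives
\[
M_p-o(s_p)\le u_p(x')\le M_p-\theta\cdot(x'-x_p)+\theta\cdot(x-x_p)+o(s_p)
\le M_p-\tfrac c2s_p+o(s_p),
\]
which is impossible. This proves \eqref{conc}.

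Tightness implies $M_p^p\ge cp^N$, while \eqref{lip} and $\|u_p\|_p=1$ imply $M_p^p\le Cp^N$. The
functions $\psi_p(z)=-\log(a^{-1}p^{-N}u_p(x_p+z/p)^p)$ are thus bounded at $0$. By \eqref{lip} they
satisfy $|\psi_p(z)-\psi_p(z')|\le|z-z'|+o(1)$ uniformly on bounded sets. Along a subsequence they
converge locally uniformly to a $1$-Lipschitz function $\psi$, and the images of $a^{-1}\pi_p'$ under
$(x,\theta)\mapsto(p(x-x_p),\theta)$ converge to a probability $\hat\pi$. The marginals of $\hat\pi$
are $e^{-\psi}dz$ and $\nu_0$. Multiplying \eqref{support} by $p$, we get in the limit
\[
\psi(z')\ge\psi(z)+\theta\cdot(z'-z)\qquad\text{for }(z,\theta)\in\spt\hat\pi,\ z'\in\R^N .
\]
As $\spt\hat\pi$ projects onto $\R^N$, the function $\psi$ is convex, and $\theta=\nabla\psi(z)$
$\hat\pi$-a.e.
\end{proof}

\section{THE ROLE OF THE AREA OF THE CONTACT SETS}

This section is devoted to the following alternative.

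\begin{theorem}\label{dich}
For every bounded domain of inradius $1$,
\begin{equation}\label{asym}
\lim_{p\to\infty}\frac{\lambda_p}{p^N}=e^{1-N}\min_{x\in\cR}Z(K_x).
\end{equation}
Moreover every limit has the following properties.
\begin{enumerate}
\item If all the contact sets are thick, then $\cR$ is finite, each atom $x$ of $f_\infty$ minimizes
$Z(K_x)$, and $\nu_x=\nu[K_x]$. If there is only one minimizing centre, then $f_p$, $\sigma_p$,
$\mu_p$ and $b_p$ converge as $p\to\infty$.
\item If some contact set is not thick, then $\spt\nu_x$ has area zero for $f_\infty$-a.e.\ $x$.
\end{enumerate}
\end{theorem}

In view of \S5, in the first two steps of the proof we let the domain move by an amount of order
$1/p$.

\begin{definition}\label{adapted}
Let $K\subset S$ be compact and $0\le\varphi\in C^\infty(S)$. A sequence of domains $\om_p$, with
$p\to\infty$, is \emph{adapted} to $(K,\varphi)$ if the $\om_p$ have inradius $1$, contain $B$, lie
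in a fixed ball, and satisfy:
\begin{itemize}
\item[(a)] there are $\rho_p\in C^1(S)$ with $p(\rho_p-1)\to\varphi$ in $C^1(S)$ and
$\rho_p(\theta)\theta\notin\om_p$ for $\theta\in K$;
\item[(b)] if $0\le\tilde\varphi\in C^\infty(S)$ equals $\varphi$ near $K$, then
$D_{\tilde\varphi/p}\subset\om_p$ for large $p$.
\end{itemize}
In this setting $\lambda_p,u_p,f_p,m_p$ refer to $\om_p$, and we put
$\kappa=e^{-\varphi}1_Kd\theta$.
\end{definition}

A fixed domain with $0\in\cR$ is adapted to $(K_0,0)$, because $S\setminus K_0\subset\om$.

\begin{lemma}\label{upper}
For an adapted sequence, $\limsup\lambda_p/p^N\le e^{1-N}Z(\kappa)$.
\end{lemma}

\begin{proof}
Take $\tilde\varphi$ as in (b) and $H\in C^\infty(S)$ with $H\le-1$. Then
$|z|+1\le H^\circ(z)\le|z|+C$. At a point of differentiability, $\nabla H^\circ(z)$ is the unit
vector at which $z\cdot\theta-H(\theta)$ is largest. So $\nabla H^\circ(z)-z/|z|\to0$ as
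$|z|\to\infty$. Let $A\in C^\infty(\R^N)$ be equal to $(\tilde\varphi-H)(z/|z|)$ for $|z|\ge1$, and
set
\[
w_p(x)=\frac{H^\circ(px)}{p+A(px)},\qquad v_p=(1-w_p^\alpha)^+ .
\]
Since $H^\circ(z)\ge|z|-H(z/|z|)$, the Lipschitz function $v_p$ vanishes outside
$D_{\tilde\varphi/p}$. Thus $v_p\in W_0^{1,p}(\om_p)$ for large $p$. We have
$v_p(z/p)^p\to e^{-H^\circ(z)}$, and Fatou's lemma gives
\[
\liminf p^N\int v_p^p\ge\int e^{-H^\circ}.
\]
Next, with the right hand side evaluated at $z=px$,
\[
\nabla w_p(x)=\Big(1+\frac Ap\Big)^{-1}\Big(\nabla H^\circ-\frac{H^\circ\,\nabla A}{p+A}\Big).
\]
The vector $H^\circ\nabla A$ is bounded, and is orthogonal to $z$ for $|z|>1$. Hence
$|\nabla w_p|^p$ is uniformly bounded and tends to $e^{(H-\tilde\varphi)(x/|x|)}$ for a.e.\ $x$.
Also $w_p(x)\to|x|$ and $w_p(x)\ge|x|/2$. On $\{v_p>0\}$ we therefore have
\[
|\nabla v_p|^p=\alpha^p\,w_p^{-(N-1)p/(p-1)}\,|\nabla w_p|^p\le C|x|^{\frac12-N}.
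\]
By dominated convergence, $\int|\nabla v_p|^p\to e^{1-N}\int_Se^{H-\tilde\varphi}d\theta$. To
conclude, let $\tilde\varphi$ tend to $+\infty$ pointwise on $S\setminus K$ and take the infimum
over $H$.
\end{proof}

\begin{proposition}\label{thick}
Consider a sequence adapted to $(K,\varphi)$, with $K$ thick, such that $f_p\ws f$ and $m_p\ws m$.
For Borel sets $E\subset K$ put $\tilde\nu(E)=m(\{t\theta:0<t\le1,\ \theta\in E\})$. Assume that
$a:=f(\{0\})>0$ and $\tilde\nu(K)\le a$. Then
\[
\lambda_p/p^N\to e^{1-N}Z(\kappa),\qquad\tilde\nu=a\,\nu[\kappa],
\]
and $p^{-N}u_p(z/p)^p\to a\,e^{-\psi_\kappa(z)}$ locally uniformly.
\end{proposition}

\begin{proof}
It is enough to argue along subsequences, so let $\lambda_p/p^N\to\ell$. By Lemma \ref{upper},
$\ell\le e^{1-N}Z(\kappa)$. We have
$|\rho_p(\theta)\theta-x|\le1+C/p-x\cdot\theta+|x|^2/2$. So Lemma \ref{cone} with $E=K$, together
with \eqref{span}, gives $c,r_1>0$ such that
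\begin{equation}\label{decay}
u_p(x)^p\le C\lambda_p\,e^{-cp|x|}\qquad\text{for }|x|\le r_1 .
\end{equation}
As $a>0$, it follows that $\ell>0$, and that $p^{-N}u_p(z_p/p)^p$ stays between two positive
constants for some bounded sequence $z_p$. As in the proof of Theorem \ref{blow}, \eqref{lip}
allows us to assume that $p^{-N}u_p(z/p)^p\to ae^{-\psi(z)}$ locally uniformly, with $\psi$
$1$-Lipschitz. By \eqref{decay} and dominated convergence, $\psi\in\cF$.

We claim that $m(\{0\})=0$. For $0<t<1$, testing the equation with $(u_p-t)^+$ gives
\[
m_p(\{u_p>t\})=\int(u_p-t)^+df_p\le1-t+o(1).
\]
Since $u_p(0)\to1$, the sets $\{u_p>t\}$ contain a fixed neighbourhood of $0$ for large $p$. Letting
$t\uparrow1$ proves the claim.

Fix a compact set $E\subset K$ and distinct points $z_1,\dots,z_k$. Let $V_i$ be the open subset of
$S$ on which $z_i\cdot\theta-\psi(z_i)$ is strictly larger than the other $k-1$ such functions. The
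$V_i$ cover $S$ up to a set of area zero. The cones $z_i+[0,\infty)V_i$ are pairwise disjoint.
Indeed, for $\theta\in V_i$ and $\theta'\in V_j$ with $i\ne j$ we have
$(z_i-z_j)\cdot(\theta-\theta')>0$, whereas $z_i+t\theta=z_j+t'\theta'$ with $t,t'\ge0$ would give
\[
(z_i-z_j)\cdot(\theta-\theta')=-(t+t')(1-\theta\cdot\theta')\le0 .
\]
Choose compact sets $E_i\subset E\cap V_i$, and let $\Gamma_i$ be the union of the segments
$[z_i/p,\rho_p(\theta)\theta]$, $\theta\in E_i$. For large $p$ these segments have their directions
in $V_i$, so the $\Gamma_i$ are disjoint. They eventually lie in any neighbourhood of the compact
set $[0,1]E$, whose $m$-measure is $\tilde\nu(E)$. Moreover
$|\rho_p(\theta)\theta-z_i/p|^{N-p}\to e^{z_i\cdot\theta-\varphi(\theta)}$ uniformly. Adding the
estimates of Lemma \ref{cone} we find
\[
\tilde\nu(E)\ge\frac{a\,e^{1-N}}{\ell}\sum_{i=1}^k\int_{E_i}e^{z_i\cdot\theta-\psi(z_i)}d\kappa .
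\]
We let $E_i$ exhaust $E\cap V_i$, and then let $\{z_1,\dots,z_k\}$ increase to a dense set. This
gives $\tilde\nu\ge a\,e^{1-N}\ell^{-1}e^{\psi^*}\kappa$. Consequently
\[
a\ge\tilde\nu(K)\ge\frac{a\,e^{1-N}}{\ell}\int e^{\psi^*}d\kappa
\ge\frac{a\,e^{1-N}Z(\kappa)}{\ell}\ge a .
\]
Equality holds throughout. Thus $\ell=e^{1-N}Z(\kappa)$, $\psi=\psi_\kappa$ by Proposition
\ref{sphere}, and $\tilde\nu=a\,\nu[\kappa]$.
\end{proof}

We return to a fixed domain. The last step deals with contact sets which have positive area but are
not thick. In that case the maximum point moves away from the centre by much more than $1/p$, and
the flux concentrates on a closed cap in which the contact set has area zero.

\begin{proposition}\label{thin}
If \eqref{atom} holds and $K_0$ is not thick, then $\spt\nu_0$ has area zero.
\end{proposition}

\begin{proof}
We may assume that $K_0$ has positive area. We use the notation of Theorem \ref{blow}. By Lemma
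\ref{upper}, $\lambda_p=o(p^N)$, while $M_p^p\ge cp^N$. So Lemma \ref{cone} gives
\begin{equation}\label{drift}
\int_{K_0}|\theta-x_p|^{N-p}d\theta\le C\lambda_pM_p^{-p}\to0 .
\end{equation}
Hence $t_p=|x_p|$ satisfies $pt_p\to\infty$. Along a subsequence, $x_p/t_p\to e\in S$. Let $\beta$ be
the essential supremum of $e\cdot\theta$ on $K_0$ with respect to area. The compact set
$K_0\cap\{e\cdot\theta\ge\beta\}$ has area zero, and we shall show that it carries $\nu_0$.

Since $|\theta-x_p|=1-t_p(e\cdot\theta+o(1))$ uniformly, the inequality in \eqref{drift} implies
\[
\lambda_p\ge M_p^p\exp\big(pt_p(\beta-o(1))\big).
\]
Fix $\beta'<\beta$ and put $q_p=M_p(1+\beta't_p)$, so that $q_p^p/\lambda_p\to0$. As
$y^{p-1}(q_p-y)\le q_p^p/p$ for $y\ge0$, formula \eqref{lines} gives
\[
\iint\big(q_p-|\nabla u_p(\gamma)|\big)^+ds\,dQ_p\le\frac{|\om|\,q_p^p}{p\,\lambda_p}=o(1/p).
\]
Consider the curves of $G_p$ which start in $\overline B(0,2r_0)$. By this estimate and
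\eqref{conc}, outside a set of $Q_p$-measure $o(1)$ they satisfy
\[
\int\big(q_p-|\nabla u_p(\gamma)|\big)^+ds\le\frac1p,\qquad
|\gamma(0)-x_p|\le(t_p/p)^{1/2}=o(t_p).
\]
For such a curve, \eqref{descent} gives $M_p\ge u_p(\gamma(0))\ge q_pL_\gamma-1/p$, whence
\[
L_\gamma\le1-\beta't_p+o(t_p).
\]
But the curve ends outside $B$, at a point $\gamma(0)+l\theta_\gamma$ with $l\le L_\gamma$. Therefore
\[
L_\gamma\ge(1-|\gamma(0)|^2)^{1/2}-\theta_\gamma\cdot\gamma(0)=1-t_p\,e\cdot\theta_\gamma+o(t_p).
\]
Thus $e\cdot\theta_\gamma\ge\beta'-o(1)$, uniformly. In the limit
$\nu_0(\{e\cdot\theta<\beta'\})=0$, and we let $\beta'\uparrow\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
By Lemma \ref{upper}, $\limsup\lambda_p/p^N\le e^{1-N}Z(K_x)$ for every $x\in\cR$. Consider a limit,
and an atom $x$ of $f_\infty$ with $K_x$ thick. We translate $x$ to $0$. Since different rays meet
only at endpoints, \eqref{rays} shows that the measure $\tilde\nu$ of Proposition \ref{thick} is
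$f_\infty(\{x\})\nu_x$. That proposition applies and gives, along the sequence considered,
\begin{equation}\label{concl}
\nu_x=\nu[K_x],\qquad\lambda_p/p^N\to e^{1-N}Z(K_x)>0 .
\end{equation}

Suppose that all the contact sets are thick. Then all points of the compact set $\cR$ are isolated,
so $\cR$ is finite and every $f_\infty$ has an atom. Now \eqref{concl} and the upper bound prove (1)
and \eqref{asym}.

Suppose that some contact set is not thick. Then both sides of \eqref{asym} vanish, and by
\eqref{concl} no atom of $f_\infty$ has a thick contact set. If $\nu_x$ is centred and not spanning,
its support lies in a hyperplane and has area zero. The points at which $\nu_x$ is spanning are
isolated in $\cR$. They form a countable set, so $f_\infty$-almost all of them are atoms, and
Proposition \ref{thin} applies to these. This proves (2).
\end{proof}

\begin{remark}
For the ball, uniqueness makes $\psi_S$ radial. Then $\psi_S(z)-|z|$ is constant and
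$Z(S)=1/(N-1)!$. In particular $\lambda_p\to\infty$. So the bound $\lambda_p^{1/p}\le1$ of
\cite[Lemma 2.1]{CDJ} must be read as a statement on the limit, which is how it is used there.
\end{remark}

\section{A CONVEX DOMAIN ON WHICH ALL THE LIMITS OCCUR}

We now show that for contact sets of area zero the martingale property cannot be improved.

\begin{theorem}\label{main}
Let $K\subset S$ be a compact set of area zero which meets every open hemisphere, and let $k\ge2$ and
$\eta>0$. There is $0\le h\in C^\infty(S)$ with $\|h\|_{C^k}\le\eta$ such that $\om=D_h$ has the
following properties:
\begin{enumerate}
\item $\om$ is convex, $\partial\om$ has positive principal curvatures, $B$ is the only inscribed
ball, and $K_0=K$;
\item $f_p\ws\delta_0$ as $p\to\infty$;
\item the measures $b_\infty$ obtained along sequences $p\to\infty$ are exactly the centred
probabilities on $K$.
\end{enumerate}
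\end{theorem}

\begin{proof}
Call $h\in C^\infty(S)$ \emph{admissible} if $h\ge0$, $h=0$ on $K$ and $\|h\|_{C^k}\le\eta$. After
reducing $\eta$, every such $D_h$ is convex with positive principal curvatures. The tangent planes to
$B$ at the points of $K$ support $D_h$, so that
\begin{equation}\label{peak}
d_{D_h}(x)\le1-\max_{\theta\in K}x\cdot\theta\le1-c|x|\qquad(x\in D_h),
\end{equation}
with $c>0$ depending only on $K$. Hence $B$ is the only inscribed ball. Let $\Theta(h,p)$ be the
image under $x\mapsto x/|x|$ of the measure $m_p$ of $D_h$. We metrize weak* convergence of
probabilities on $S$ by the Wasserstein distance $\Wa$.

The origin is interior to the convex hull of finitely many points of $K$, so $K$ carries a centred
spanning probability. Taking convex combinations with it, we see that spanning probabilities are
dense among the centred probabilities on $K$. Choose a sequence $(\nu^j)_{j\ge1}$ of centred spanning
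probabilities on $K$ which has every centred probability on $K$ as a cluster point.

Starting from $h_0=0$ and $p_0=1$, we construct increasing integers $p_j$ and functions
$h_j=h_{j-1}+\varphi_j/p_j$ such that:
\begin{itemize}
\item[(i)] $0\le\varphi_j\in C^\infty(S)$ vanishes near $K$, and is positive at the points whose
distance from $K$ is at least $1/j$;
\item[(ii)] $\|\varphi_j/p_j\|_{C^{k+j}}\le2^{-j}\min\{\eta,p_{j-1}^{-2}\}$;
\item[(iii)] $\Wa(\Theta(h,p_j),\nu^j)\le2/j$ for every admissible $h\ge h_j$ with
$\|h-h_j\|_{C^1}\le p_j^{-2}$.
\end{itemize}

\emph{Choice of $\varphi_j$.} The set $K^j=\{h_{j-1}=0\}$ is a compact neighbourhood of $K$, and so
it is thick. By Proposition \ref{onto}, $\nu^j=\nu[\kappa^j]$ for some spanning measure $\kappa^j$ on
$K$. We mollify $\kappa^j$ inside $K^j$, add a small positive constant to its density, and multiply
by a small factor. By the continuity in Proposition \ref{onto}, this produces a smooth function
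$w:S\to(0,1/2]$ such that
\[
\Wa\big(\nu[w1_{K^j}d\theta],\nu^j\big)<1/j .
\]
Let $\chi:S\to[0,1]$ be smooth, equal to $1$ near $K$ and supported within distance $s<1/j$ of $K$.
Put $\varphi_j=-(1-\chi)\log w$, which satisfies (i). Since $K$ is compact and has area zero,
$e^{-\varphi_j}\to w$ in $L^1(S)$ as $s\to0$. We fix $s$ so small that
$\kappa=e^{-\varphi_j}1_{K^j}d\theta$ satisfies $\Wa(\nu[\kappa],\nu^j)<1/j$.

\emph{Choice of $p_j$.} Take any sequence $p\to\infty$ and any admissible functions $g_p$ with
\[
g_p\ge h_{j-1}+\varphi_j/p,\qquad\|g_p-h_{j-1}-\varphi_j/p\|_{C^1}\le p^{-2}.
\]
The domains $D_{g_p}$ are adapted to $(K^j,\varphi_j)$. Indeed (a) holds with
$\rho_p=1+g_p-h_{j-1}$, and (b) holds because $h_{j-1}$ has a positive lower bound outside each
neighbourhood of $K^j$. By \eqref{peak} and Lemma \ref{basic}, $f_p\ws\delta_0$. So Proposition
\ref{thick} applies with $a=1$ to every cluster point $m$ of $m_p$. It shows that $m$ has no atom at
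$0$ and that its image under $x/|x|$ is $\nu[\kappa]$. Therefore $\Theta(g_p,p)\ws\nu[\kappa]$. As
the sequence was arbitrary, (iii) holds for all sufficiently large $p_j$. So does (ii), and the
induction is complete.

\emph{Conclusion.} Let $h=\sum_j\varphi_j/p_j$. By (i) and (ii), $h$ is smooth and admissible, and
its zero set is $K$. This gives (1) and (2). Also $h\ge h_j$ and $\|h-h_j\|_{C^1}\le p_j^{-2}$, so
(iii) applies to $h$ for every $j$. Given a centred probability $\nu$ on $K$, we can thus choose a
subsequence of $(p_j)$ which defines a limit and along which $\Theta(h,p_j)\ws\nu$. By Theorem
\ref{mart}, along this subsequence $m_{p_j}\ws\int\mathcal H^1|_{[0,\theta]}\,db_\infty(\theta)$.
Hence $\Theta(h,p_j)\ws b_\infty$, and $b_\infty=\nu$. Conversely, by the same theorem, every
$b_\infty$ is a centred probability on $K$.
\end{proof}

\begin{remark}
If $K$ consists of $N+2$ points whose convex hull has $0$ in its interior, the centred probabilities
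on $K$ form a nontrivial segment. Then $\sigma_p$, $\mu_p$ and $b_p$ do not converge on the domain of
Theorem \ref{main}. With $N+1$ such points they converge, by Remark \ref{one}. At the other extreme,
$K$ may be a Cantor set of Hausdorff dimension $N-1$.
\end{remark}

We can finally list the boundary measures produced by the approximation of \cite{CDJ}.

\begin{theorem}\label{list}
For a probability $\nu$ on $S$ the following are equivalent:
\begin{enumerate}
\item $\nu=b_\infty$ for some limit on a bounded domain whose only inscribed ball is $B$;
\item the same holds on a $C^\infty$ convex domain with positive principal curvatures;
\item either $\nu$ is centred and $\spt\nu$ has area zero, or $\spt\nu$ is thick and
$\nu=\nu[\spt\nu]$.
\end{enumerate}
In particular, a closed set of positive area is the support of at most one such measure.
\end{theorem}

\begin{proof}
Clearly (2) implies (1). Assume (1). If $K_0$ is not thick, Theorems \ref{mart} and \ref{dich} give
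the first case of (3). If $K_0$ is thick, then $\nu=\nu[K_0]$. Its support differs from $K_0$ by a
set of area zero, and we are in the second case.

Assume (3). In the first case, apply Theorem \ref{main} to
$K=\spt\nu\cup\{\pm e_1,\dots,\pm e_N\}$. In the second, take a smooth $h\ge0$, small in $C^2$, whose
zero set is $\spt\nu$. As in \eqref{peak}, $B$ is the only inscribed ball of $D_h$, and Theorem
\ref{dich} gives $b_p\ws\nu$.
\end{proof}

\begin{remark}
Let $K$ be thick and let $D_h$ be a domain with contact set $K$, as in the last proof. By
\eqref{decay}, the points $px_p$ of Theorem \ref{blow} are bounded. So the blow-ups in Theorem
\ref{blow} and Proposition \ref{thick} differ by a translation. It follows that $\nu[K]$ is the
moment measure of $\psi_K$, which is formula \eqref{cell}.
\end{remark}

\end{document}
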